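# Exact Minimax Risk of Additive Regression under Dependent Designs, below and beyond the Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax prediction risk of additive regression up to a factor $1+o(1)$, for every smoothness $\beta>0$ and any number $d=o(n)$ of dependent covariates. The design need not have a joint density. The risk solves a fixed-point equation: it equals a Pinsker functional of the design, evaluated after adding the risk itself to the noise variance. This correction is negligible below the critical dimension $n^{2\beta/(2\beta+1)}$ and dominant above it. Under a mild pairwise condition, the equation is explicit and involves only the marginals. The same dimension decides whether the design has to be known. Below it, one estimator is asymptotically minimax at every design with sufficiently smooth marginals. From it onward no estimator is, even if the marginals are uniform and the joint density is arbitrarily close to one.

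## 1 Introduction

An additive model with $d$ components is usually expected to behave like $d$ separate univariate problems, whether or not the covariates are independent and whether or not their law is known. We determine where this description stops being correct and what replaces it.

We observe $n$ independent copies of $(X,Y)$, where $X\sim P$ takes values in $[0,1]^d$ and
$$
Y=f(X)+\xi,\qquad f(x)=\sum_{j=1}^d f_j(x_j),\qquad \mathbb E_P f_j(X_j)=0 .
$$
The noise $\xi\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $X$. The loss is the squared $L^2(P)$ distance.

Ferrere, Gamboa and Loubes (2026) place each $p_jf_j$, with $p_j$ the density of $X_j$, in a Sobolev ellipsoid of smoothness $\beta$ and radius $R$. Put $a=2\beta/(2\beta+1)$. They prove that the minimax risk has order $dn^{-a}$ when the marginals are known or sufficiently smooth. They require $d\log n=o(n^a)$ and a joint density bounded above and below uniformly in $d$, and they identify both requirements as limitations. We relax both and compute the risk itself.

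**Contributions.** Theorems 3.3 and 3.4 show that the minimax risk is asymptotic to the solution of
$$
\mathcal R=\mathcal P_\Gamma\Big(\frac{\sigma^2+\mathcal R}{n}\Big),
$$
where $\mathcal P_\Gamma$ is a variational functional of the design. Thus the part of the signal that cannot be learned acts exactly as additional noise. For bounded joint densities and well-conditioned Gaussian copulas with Hölder marginals, Corollary 3.5 reduces the equation to
$$
\mathcal R=\mathsf C\,\mathcal J\Big(\frac{\sigma^2+\mathcal R}{n}\Big)^{a},\qquad
\mathcal J=\sum_{j=1}^d\Big(\int_0^1p_j^{-1/(2\beta)}\Big)^{a},\tag{1}
$$
where $\mathsf C=((2\beta+1)R^2)^{1-a}(\beta/(\beta+1))^a$ is Pinsker's constant.

Theorems 4.1 and 4.2 then settle when the design can be ignored. With marginals smoother than the signal, the known-design risk is attainable without knowing $P$ if and only if $d=o(n^a)$. The obstruction comes from the copula, although the copula does not appear in (1). All results also hold for the classical class, in which smoothness is imposed on $f_j$ (Remark 3.7).

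**Related work.** Sharp minimax asymptotics begin with Pinsker (1980) and, in regression, Nussbaum (1985). For fixed $d$, Horowitz, Klemelä and Mammen (2006) and Efromovich (2013) estimate additive components with the univariate minimax constant. Wahl (2014) matches the risk bound of an oracle least-squares estimator for growing $d$. Jirak, Meister and Rohde (2026) prove equivalence with white noise when $d$ grows slowly. None of these results reaches the critical dimension. Our coordinates are those of Ferrere, Bousquet, Gamboa and Loubes (2026).

For a single ellipsoid, Pathak, Wainwright and Xiao (2024) characterize the random-design minimax risk up to a universal factor. Exact asymptotics are known for Euclidean balls under isotropic Gaussian designs (Dicker, 2016) and for inner-product kernels on spheres (Lu, Zhang and Lin, 2024). Effective-noise equations appear in Tse and Hanly (1999) and, in minimax form for Gaussian compressed sensing, in Donoho et al. (2011). Our functional is a version of the relaxation of Juditsky and Nemirovski (2018) for intersections of ellipsoids.

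The ridge formula in Lemma 3.2 has a known form (Hastie et al., 2022; Misiakiewicz and Saeed, 2024). We prove it for our designs by the quadratic-form method of Bai and Zhou (2008). Lower bounds that tie an unknown covariance to the signal were used for functional estimation by Verzelen and Gassiat (2018) and Kong and Valiant (2018).

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_P$ for the $L^2(P)$ norm. The matrix $\operatorname{clip}(A;u,v)$ is obtained by projecting the eigenvalues of $A$ onto $[u,v]$.

Throughout, $d=o(n)$. The dimension and the design may vary arbitrarily with $n$, so all limits are uniform over the designs considered. We set
$$
M=\min\{n^{1/(2\beta+1)},\,n/d\},\qquad \tau_0=M^{-2\beta-1},\qquad r_n=dM^{-2\beta}.
$$
Then $M\to\infty$, $dM\le n$, $r_n=dM\tau_0$, and $n\tau_0=\max(1,r_n)$.

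### 2.1 Design condition

**Assumption 2.1.** For a fixed $\Lambda\ge1$:

1. The marginal densities satisfy $\Lambda^{-1}\le p_j\le\Lambda$.
2. $\operatorname{Var}\sum_jh_j(X_j)\ge\Lambda^{-1}\sum_j\operatorname{Var}h_j(X_j)$ for all square-integrable $h_j$.
3. $\operatorname{Var}h(X)\le\Lambda\sum_j\|h-h_{-j}\|_P^2$ for all square-integrable $h,h_{-1},\dots,h_{-d}$ such that $h_{-j}$ does not depend on $x_j$.

Condition 3 is the Efron–Stein inequality up to a constant. We measure pairwise dependence by $\mathcal X(P)=\sum_{j\ne l}\chi^2(P_{jl}\,\|\,P_j\otimes P_l)$.

**Lemma 2.2.** Assumption 2.1 holds, and $\mathcal X(P)=O(d)$, in each of these cases:

- $P$ has a density between two fixed positive constants $\kappa_{\min}$ and $\kappa_{\max}$.
- $P$ satisfies condition 1 and has a Gaussian copula whose correlation matrix has spectrum in a fixed compact subset of $(0,\infty)$.

### 2.2 Smoothness class

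Let $(\phi_m)_{m\ge1}$ be the mean-zero trigonometric basis. Let $\psi$ collect the functions $\psi_m^{(j)}(x)=\phi_m(x_j)/p_j(x_j)$. Define
$$
\Theta=\Big\{\theta:\ \sum_m m^{2\beta}(\theta_m^{(j)})^2\le R^2\ \text{ for all }j\Big\},\qquad \mathcal F(P)=\{\psi^\top\theta:\theta\in\Theta\},
$$
$$
\mathfrak M(n,P)=\inf_{\widehat f}\sup_{f\in\mathcal F(P)}\mathbb E\|\widehat f-f\|_P^2 .
$$
Here the estimator may use $P$. By Assumption 2.1, the Gram operator $\Gamma=\mathbb E\,\psi\psi^\top$ satisfies $\Lambda^{-2}I\preceq\Gamma\preceq\Lambda^2I$.

### 2.3 The Pinsker functional

**Definition 2.3.** Let $F(x)=(1-x^{-1/2})_+^2$, and let $B_\mu=\operatorname{diag}(\mu_jm^{2\beta})$ for $\mu\in(0,\infty)^d$. Set
$$
\mathcal Q_\Gamma(\mu,\tau)=R^2\sum_j\mu_j+\tau\operatorname{tr}F\big(B_\mu^{-1/2}\Gamma B_\mu^{-1/2}\big),\qquad
\mathcal P_\Gamma(\tau)=\inf_\mu\mathcal Q_\Gamma(\mu,\tau).
$$

**Lemma 2.4.** For $\tau\le1$, $\mathcal P_\Gamma(\tau)\asymp d\tau^a$. The equation $n\tau=\sigma^2+\mathcal P_\Gamma(\tau)$ has a unique root $\tau_*$. Moreover, $\tau_*\asymp\tau_0$ and $\mathcal R:=\mathcal P_\Gamma(\tau_*)\asymp r_n$.

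## 3 Known design regime

Fix a small $\epsilon>0$ and a large $K\ge2$. Keep the frequencies $m\le N=\lceil KM\rceil$, which leaves $k=dN$ features $\psi_N$ with Gram matrix $\Gamma_N$. We use the whitened coordinates
$$
z=\Gamma_N^{-1/2}\psi_N(X),\qquad \vartheta=\Gamma_N^{1/2}\theta .
$$
In these coordinates the $j$th constraint reads $\vartheta^\top A_j\vartheta\le R^2$ for a matrix $A_j\succeq0$.

Let $\mu$ minimize $\mathcal Q_{\Gamma_N}(\cdot,\tau_*)$ over $\mathcal M_\epsilon=[\epsilon M^{-2\beta},\infty)^d$, and put
$$
H=\sum_j\mu_jA_j,\quad L_*=(I-H^{1/2})_+,\quad S_*=\tau_*L_*(I-L_*)^{-1},\quad b_*=R^2\sum_j\mu_j .
$$

**Lemma 3.1 (Filter and prior).** If $K\ge K_\epsilon$, then $\operatorname{tr}(A_jS_*)\le R^2$ for all $j$, and
$$
b_*+\tau_*\operatorname{tr}L_*^2=\mathcal R+O(\epsilon r_n),\qquad
\tau_*\operatorname{tr}L_*(I-L_*)=b_*+O(\epsilon r_n),\qquad b_*\asymp r_n .
$$
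The constants do not depend on $\epsilon$ or $K$.

### 3.1 Minimax upper bound

Let $Z$ have rows $z_i^\top$. Given $S\succ0$, $s>0$ and a center $\vartheta^{\rm c}$, define the ridge estimator
$$
\widehat\vartheta=V\big(S^{-1}\vartheta^{\rm c}+Z^\top \mathbf Y/s\big),\qquad V=(S^{-1}+Z^\top Z/s)^{-1}.\tag{2}
$$

**Lemma 3.2 (Bias–variance decomposition).** Fix $t\in(0,1)$. Let $S$, $s$ and $\vartheta^{\rm c}$ be deterministic, with $t\tau_0I\preceq S\preceq(\tau_0/t)I$ and $t\le s\le n\tau_0/t$. Define $\tau$, $L$ and $q$ by
$$
L=S(S+\tau I)^{-1},\qquad n\tau=s+\tau\operatorname{tr}L,\qquad q=\operatorname{tr}(L^2)/n .
$$
Then $\mathbb E\operatorname{tr}V=\tau\operatorname{tr}L+o(r_n)$. If $\mathbf Y=Z\vartheta+\boldsymbol\xi$, then, uniformly in $\vartheta$ and $\vartheta^{\rm c}$,
$$
\mathbb E|\widehat\vartheta-\vartheta|^2=\frac{(1+o(1))\,|(I-L)(\vartheta-\vartheta^{\rm c})|^2+\sigma^2q}{1-q}+o(r_n).\tag{3}
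$$
The same holds for any sample size in $[n/2,n]$, used in place of $n$ in the definitions of $\tau$ and $q$.

**Construction of the estimator.** The matrix $S_*$ is too ill-conditioned for Lemma 3.2. Clipping it would shrink the large low-frequency coefficients, so we direct the extra shrinkage toward a pilot estimate.

Compute the pilot $\vartheta^0$ of Lemma B.3 from $\lceil\epsilon n\rceil$ observations. With $\delta=\epsilon^{\beta+1}$, set
$$
L_1=L_*-\sqrt\epsilon\,L_*(I-L_*),\qquad L=\operatorname{clip}(L_1;\delta/K,1-\delta).
$$
Apply (2) to the remaining $n_1$ observations, with
$$
S=\tau_*L(I-L)^{-1},\qquad s=\tau_*(n_1-\operatorname{tr}L),\qquad \vartheta^{\rm c}=(I-L)^{-1}(L_1-L)\vartheta^0 .
$$

**Theorem 3.3.** Under Assumption 2.1, $\mathfrak M(n,P)\le(1+o(1))\mathcal R$.

### 3.2 Minimax lower bound

We use a Gaussian prior with covariance close to $S_*$. It may satisfy all $d$ constraints only with exponentially small probability. However, conditioning on them costs $O(d)$ in relative entropy, which is negligible next to the effective dimension $dM$.

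**Theorem 3.4.** Under Assumption 2.1, $\mathfrak M(n,P)\ge(1-o(1))\mathcal R$.

The two theorems give the main result:
$$
\boxed{\ \mathfrak M(n,P)\sim\mathcal R,\qquad \mathcal R=\mathcal P_\Gamma\Big(\frac{\sigma^2+\mathcal R}{n}\Big).\ }
$$

### 3.3 Closed form

**Corollary 3.5.** Suppose also that $\mathcal X(P)=o(dM)$ and that the marginals lie in a fixed relatively compact subset of $L^2[0,1]$, such as a Hölder ball. Then $\mathfrak M(n,P)$ is asymptotic to the positive solution of (1). In particular,
$$
\mathfrak M(n,P)\sim
\begin{cases}
\mathsf C\,\mathcal J\,(\sigma^2/n)^a, & d/n^a\to0,\\[1mm]
(2\beta+1)\big(\tfrac{\beta}{\beta+1}\big)^{2\beta}R^2\,\mathcal J^{2\beta+1}\,n^{-2\beta}, & d/n^a\to\infty .
\end{cases}
$$

The risk therefore exceeds Pinsker's formula by the factor $(1+\mathcal R/\sigma^2)^a$. This factor tends to one exactly when $d=o(n^a)$.

**Remark 3.6 (A singular design).** Group the coordinates into independent pairs of uniform variables. In each pair, let the two be equal with probability $\alpha<1$ and independent otherwise. The maximal correlation within a pair is $\alpha$, so Assumption 2.1 holds with $\Lambda=1/(1-\alpha)$.

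Here $\Gamma$ consists of $2\times2$ blocks with eigenvalues $1\pm\alpha$. By convexity and symmetry the $\mu_j$ can be taken equal. Hence (1) holds with $\mathcal J$ replaced by
$$
d\Big(\tfrac12(1+\alpha)^{1/(2\beta)}+\tfrac12(1-\alpha)^{1/(2\beta)}\Big)^a .
$$
This dependence lowers the risk when $\beta>1/2$ and raises it when $\beta<1/2$.

**Remark 3.7 (The classical class).** Imposing smoothness on $f_j$ corresponds to the features $\phi_m(x_j)-\mathbb E\phi_m(X_j)$. These are bounded and satisfy the same bounds on $\Gamma$, which is all that Theorems 3.3 and 3.4 use. The diagonal blocks of $\Gamma$ become $(\int\phi_m\phi_{m'}p_j)$ up to bounded rank-one terms. Corollary 3.5 then holds with $p_j^{1/(2\beta)}$ in $\mathcal J$. Section 4 also applies, with no smoothness condition on the marginals, since they need not be estimated.

## 4 Unknown design regime

For a set $\mathcal D$ of designs, the price of not knowing $P$ is
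$$
\mathfrak A(n,\mathcal D)=\inf_{\widehat f}\ \sup_{P\in\mathcal D}\ \sup_{f\in\mathcal F(P)}\frac{\mathbb E\|\widehat f-f\|_P^2}{\mathfrak M(n,P)}\ \ge1 .
$$
The estimator may now use only the sample and the fixed parameters of the class.

### 4.1 Minimax upper bound

Let $\mathcal D_\gamma$ contain the designs satisfying Assumption 2.1 whose marginals lie in a fixed $\gamma$-Hölder ball.

**Theorem 4.1.** If $\gamma>\beta$ and $d=o(n^a)$, then $\mathfrak A(n,\mathcal D_\gamma)\to1$.

We estimate the features, the weights $\mu$ and the Gram matrix on separate subsamples. The estimated Gram matrix only needs to be accurate on vectors independent of it. This is why the dimension condition has no logarithm.

### 4.2 Minimax lower bound

Fix $0<\kappa_{\min}<1<\kappa_{\max}$. Let $\mathcal U$ contain the designs with uniform marginals and joint density in $[\kappa_{\min},\kappa_{\max}]$.

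**Theorem 4.2.** If $\liminf d/n^a>0$, then $\liminf\mathfrak A(n,\mathcal U)>1$.

We keep the nearly least favorable prior and let the copula depend on the signal. A perturbation of size $\lambda$ increases the variance of a part of the signal that ridge regression mostly misses. It raises the loss by order $\lambda$, whereas the information it reveals is of order $\lambda^2$.

Let $\mathcal D$ be the design class of Ferrere, Gamboa and Loubes with $\gamma>\beta$. It lies between $\mathcal U$ and $\mathcal D_\gamma$. Applying Theorem 4.2 along subsequences, we obtain
$$
\boxed{\ \mathfrak A(n,\mathcal D)\to1\quad\Longleftrightarrow\quad d=o\big(n^{2\beta/(2\beta+1)}\big).\ }
$$

## 5 Discussion

**Conclusion.** One equation gives the minimax risk of additive regression for all $d=o(n)$. At $d\asymp n^a$ the number of fitted coefficients becomes comparable to $n$. At that point the unlearned signal starts to act as noise, and knowledge of the copula starts to have value.

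**Limitations & future work.** From the critical dimension onward, we prove that the price of an unknown design exceeds one but do not compute it. We do not treat $d\gtrsim n$, or unknown marginals with $\gamma\le\beta$. Interaction models and non-ellipsoidal classes are natural next cases.

# Appendix

## A General notation and standard results

Unless stated otherwise, $c$, $C$ and $O(\cdot)$ do not depend on the auxiliary parameters $\epsilon,K,t,\lambda$. The symbol $o(\cdot)$ refers to $n\to\infty$ with those parameters fixed. An event has *overwhelming probability* if its complement has probability smaller than every fixed negative power of $n$.

We use three published inequalities.

- **Transportation** (Talagrand, 1996). If $\Pi=\mathcal N(m,V)$, then $W_2^2(\Pi',\Pi)\le2\|V\|\operatorname{KL}(\Pi'\|\Pi)$ for every law $\Pi'$.
- **Gaussian correlation** (Royen, 2014). A centered Gaussian measure gives an intersection of symmetric convex sets at least the product of their measures.
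- **Vector concentration** (Bousquet, 2002). Let $\bar\zeta$ average $n$ i.i.d. centered vectors with norm at most $U$ and covariance at most $vI$. With probability at least $1-e^{-x}$, $|\bar\zeta|\le2\mathbb E|\bar\zeta|+C\sqrt{vx/n}+CUx/n$.

## B Technical lemmas

**Lemma B.1 (Stability of the functional).** There is $K_\epsilon$ such that, for $K\ge K_\epsilon$ and $\mu\in\mathcal M_\epsilon$,
$$
0\le\mathcal Q_\Gamma(\mu,\tau)-\mathcal Q_{\Gamma_N}(\mu,\tau)\le\epsilon\tau dM.\tag{4}
$$
Consequently, for $\tau\le\tau_*$,
$$
\min_{\mathcal M_\epsilon}\mathcal Q_{\Gamma_N}(\cdot,\tau)=\mathcal P_\Gamma(\tau)+O(\epsilon r_n).\tag{5}
$$
If $G,G'\succeq cI$ are $k\times k$ matrices, then for every $\mu$,
$$
|\mathcal Q_G(\mu,\tau)-\mathcal Q_{G'}(\mu,\tau)|\le C\tau\sqrt k\,\|G-G'\|_{\rm HS}.\tag{6}
$$

*Proof.* The eigenvalues in $\mathcal Q_\Gamma$ are those of $\Gamma^{1/2}B_\mu^{-1}\Gamma^{1/2}$. Truncation deletes the entries of $B_\mu^{-1}$ with $m>N$, which lowers each eigenvalue by at most $\Lambda^2K^{-2\beta}/\epsilon$. At most $(\Lambda^2/\epsilon)^{1/(2\beta)}dM$ eigenvalues exceed one. Since $F$ is nondecreasing, Lipschitz and zero on $[0,1]$, (4) follows.

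Raising each $\mu_j$ to at least $\epsilon M^{-2\beta}$ increases $\mathcal Q_\Gamma$ by at most $R^2\epsilon r_n$. This gives (5).

For (6), let $G_u$ run along the segment from $G$ to $G'$, and put $T=B_\mu^{-1/2}G_uB_\mu^{-1/2}$. Then
$$
\frac{d}{du}\operatorname{tr}F(T)=\operatorname{tr}\big[TF'(T)\,T^{-1/2}\dot TT^{-1/2}\big].
$$
We have $0\le xF'(x)\le1/4$. The matrix $T^{-1/2}\dot TT^{-1/2}$ has the eigenvalues of $G_u^{-1/2}(G'-G)G_u^{-1/2}$. Apply Cauchy–Schwarz. ∎

**Lemma B.2 (Quadratic forms).** For every deterministic symmetric $Q$,
$$
\mathbb P\big(|z^\top Qz-\operatorname{tr}Q|>x\sqrt{kN}\,\|Q\|\big)\le Ce^{-cx}.
$$
Hence $z^\top Qz=\operatorname{tr}Q+o(n)\|Q\|$ with overwhelming probability.

*Proof.* Write $h=z^\top Qz=\psi_N^\top Q'\psi_N$, where $\|Q'\|\le\Lambda^2\|Q\|$. Obtain $h_{-j}$ by setting the $j$th block $\psi^{(j)}$ of $\psi_N$ to zero. Then
$$
h-h_{-j}=2\psi^{(j)\top}(Q'\psi_N)^{(j)}-\psi^{(j)\top}Q'_{jj}\psi^{(j)} .
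$$
Since $|\psi^{(j)}|^2\le CN$, we have $\sum_j(h-h_{-j})^2\le v^2:=CkN\|Q\|^2$ pointwise.

We now use the iteration of Aida and Stroock (1994). Let $g(u)=\mathbb Ee^{u(h-\mathbb Eh)}$. For $|u|v\le1$, condition 3 applied to $e^{uh/2}$ gives
$$
g(u)-g(u/2)^2\le\Lambda u^2v^2g(u).
$$
Thus $g(u)\le\prod_{i\ge0}(1-4^{-i}\Lambda u^2v^2)^{-2^i}\le C$ at $|u|=1/(2v\sqrt\Lambda)$. Markov's inequality proves the tail bound.

Finally, $\sqrt{kN}\le2K\sqrt{nM}\le2Kn^{1-a/2}$. Take $x=\log^2n$. ∎

**Lemma B.3 (Pilot).** Let $\varphi=(\varphi_m^{(j)})_{j\le d,\,m\le N}$ be known features bounded by $C$, with $cI\preceq\mathbb E\varphi\varphi^\top\preceq CI$. Suppose $f=\varphi^\top\theta+\varrho$, where $\theta\in\Theta$ is supported on $m\le N$. From $\lceil\epsilon n\rceil$ observations one can compute $\theta^0$ with
$$
\mathbb E|\theta^0-\theta|^2\le C(\epsilon^{-2\beta}r_n+\|\varrho\|_P^2).
$$

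*Proof.* We use sieve stochastic gradient descent, as in Zhang and Simon (2022). Let $M_i=\min\{i^{1/(2\beta+1)},i/d\}$, and let $\Pi_i$ keep the frequencies $m\le c_1M_i$. Starting from $\theta_1=0$, iterate
$$
\theta_{i+1}=\theta_i+\frac{C_1}{i}\,\Pi_i\varphi(X_i)\big(Y_i-\varphi(X_i)^\top\theta_i\big).
$$
Put $e_i=\mathbb E|\theta_i-\theta|^2$ and $\rho_i=dM_i^{-2\beta}+\|\varrho\|_P^2$. The vector $(I-\Pi_i)(\theta-\theta_i)=(I-\Pi_i)\theta$ has squared norm at most $R^2c_1^{-2\beta}\rho_i$. Also $|\Pi_i\varphi|^2\le Cc_1dM_i$. Expanding the square gives
$$
e_{i+1}\le\Big(1-\frac{2c_2C_1}{i}\Big)e_i+\frac{C'\rho_i}{i}+\frac{CC_1^2c_1dM_i}{i^2}\big(\sigma^2+e_i+\|\varrho\|_P^2\big),
$$
where $c_2>0$ and $C$ do not depend on $c_1$ or $C_1$.

Choose $C_1=(2\beta+1)/c_2$, and then $c_1$ small. Since $dM_i/i\le\min(1,\rho_i)$,
$$
e_{i+1}\le\Big(1-\frac{2\beta+1}{i}\Big)e_i+\frac{C''\rho_i}{i}.
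$$
For $i\le2\beta+2$ we have $\theta_i=0$, so $e_i\le dR^2\le C\rho_i$. Since $\rho_{i+1}\ge(1-2\beta/i)\rho_i$, induction gives $e_i\le C\rho_i$ for all $i$. Take the last iterate as $\theta^0$. ∎

## C Proofs for Section 2**Proof of Lemma 2.2.** For a bounded density, variances and second moments are comparable to their Lebesgue counterparts. Conditions 2 and 3 therefore transfer from the uniform design.

Let $u_j$ and $u_{jl}$ be the Lebesgue ANOVA components of the density $p$. Then $p_{jl}-p_jp_l=u_{jl}-u_ju_l$. The squared norms of all components sum to $\int p^2\le\kappa_{\max}$, so $\mathcal X(P)=O(1)$.

For a Gaussian copula with correlation matrix $\Sigma$, we recall the known arguments (Guo and Zhang, 2022; Amit, 1996). The normalized Hermite polynomials of degree $m$ in the separate coordinates have covariance $\Sigma^{\circ m}\succeq\lambda_{\min}(\Sigma)I$. This gives condition 2.

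Let $e_j$ be the normalized residual of Gaussian coordinate $j$ given the others. The Gram matrix of the $e_j$ is the normalized precision matrix, so
$$
\sum_je_je_j^\top\succeq\frac{\lambda_{\min}(\Sigma)}{\lambda_{\max}(\Sigma)}\,I .
$$
On the $m$th Wiener chaos, conditioning on the other coordinates acts as $(I-e_je_j^\top)^{\otimes m}$. Summing
$$
I-(I-e_je_j^\top)^{\otimes m}\succeq e_je_j^\top\otimes I^{\otimes(m-1)}
$$
over $j$ gives condition 3. Finally, $\mathcal X(P)=\sum_{j\ne l}\Sigma_{jl}^2/(1-\Sigma_{jl}^2)=O(d)$. ∎

**Proof of Lemma 2.4.** By monotonicity, $\mathcal P_\Gamma(\tau)$ lies between the two values
$$
d\,\inf_{\mu>0}\Big\{R^2\mu+\tau\sum_m(1-\Lambda^{\pm1}\sqrt\mu\,m^\beta)_+^2\Big\}.
$$
Both have order $d\tau^a$ for $\tau\le1$. The function $\mathcal P_\Gamma$ is nonnegative, concave and bounded. Hence $(\sigma^2+\mathcal P_\Gamma(\tau))/\tau$ decreases continuously and strictly from $\infty$ to $0$, and the root is unique.

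At $\tau=u\tau_0$, the two sides of the equation have orders $u\max(1,r_n)$ and $1+u^ar_n$. They cross at some $u\asymp1$. ∎

## D Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** We have $H=\Gamma_N^{-1/2}B_\mu\Gamma_N^{-1/2}$, so $\mathcal Q_{\Gamma_N}(\mu,\tau_*)=b_*+\tau_*\operatorname{tr}L_*^2$. The first identity is therefore (5).

The derivative of $(1-\sqrt h)_+^2$ is $-(h^{-1/2}-1)_+$. Optimality of $\mu$ gives $\operatorname{tr}(A_jS_*)\le R^2$, with equality unless $\mu_j=\epsilon M^{-2\beta}$. Multiply by $\mu_j$ and sum. Since $HS_*=\tau_*L_*(I-L_*)$, this gives the second identity.

Finally, Lemma 2.4 and (4) give, for $0<u<1$,
$$
cu^ar_n\le\mathcal P_\Gamma(u\tau_*)\le b_*+Cur_n .
$$
A small fixed $u$ yields $b_*\ge c'r_n$. ∎

**Proof of Lemma 3.2.** In this proof, constants may depend on $t$ and $K$, and matrix errors are in operator norm.

*Scales.* Write $L_\tau=S(S+\tau I)^{-1}$, and define $\bar\tau$ by $n\bar\tau=s+\mathbb E\operatorname{tr}V$. Both $\tau$ and $\bar\tau$ are at most $(s+\operatorname{tr}S)/n\le C\tau_0$.

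If $n\tau_0=1$, both are at least $s/n\ge t\tau_0$. Otherwise $k\ge2n$. Then $\operatorname{tr}L_\tau<n$ forces $\tau\ge t\tau_0$. Also, considering $V^{-1}$ on $\ker Z$ shows that $V$ has at least $k-n$ eigenvalues of size at least $t\tau_0$.

Thus $\tau\asymp\bar\tau\asymp\tau_0$. It follows that $I-L\succeq cI$ and $q\le(1-c)\operatorname{tr}(L)/n\le1-c$.

*First moment.* Let $V_-$ omit the last row $z$, and let $D=s+z^\top V_-z$. The Sherman–Morrison formula gives
$$
V=V_--V_-zz^\top V_-/D,\qquad z^\top V/s=z^\top V_-/D .
$$
By exchangeability,
$$
I=S^{-1}\mathbb EV+n\,\mathbb E[zz^\top V_-/D].\tag{7}
$$

Replacing or deleting one row changes $\operatorname{tr}V$ by at most $\|S\|$. The bounded-differences inequality and Lemma B.2, applied conditionally on $V_-$, show that $D=n\bar\tau(1+o(1))$ with overwhelming probability. The exceptional event is negligible, because $D\ge s$ and all other quantities are polynomially bounded.

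For unit vectors $u,v$, isotropy gives $\mathbb E|u^\top z|\,|z^\top V_-v|\le\|S\|$. So the last term of (7) is $\mathbb EV_-/\bar\tau+o(1)$. In the same way, $\|\mathbb EV_--\mathbb EV\|=O(\tau_0/n)$. Therefore
$$
\mathbb EV=\bar\tau L_{\bar\tau}+o(\tau_0).
$$

Put $g(u)=s/u+\operatorname{tr}L_u$. Taking traces gives $g(\bar\tau)=n+o(n)$, while $g(\tau)=n$. For $u\asymp\tau_0$,
$$
-ug'(u)=s/u+\operatorname{tr}L_u(I-L_u)\ge cg(u).
$$
Hence $\bar\tau/\tau\to1$ and $\mathbb EV=\tau L+o(\tau_0)$. Since $k\tau_0\asymp r_n$, this proves the first claim.

*Second moment.* Apply the preceding step with $S^{-1}+xI$ in place of $S^{-1}$, for $0\le x\le1/\tau_0$. Uniformly in $x$,
$$
\mathbb E(V^{-1}+xI)^{-1}=\bar V_x+o(\tau_0),
$$
where
$$
\bar V_x=(S^{-1}+y_xI)^{-1},\qquad y_x=x+1/\tau(x),\qquad n\tau(x)=s+\operatorname{tr}\bar V_x .
$$
Differentiation gives $y_x'=1+y_x'q_x$, with $q_x=\operatorname{tr}(\bar V_x^2)/(n\tau(x)^2)\le1-c$. Thus $\bar V_x'=-\bar V_x^2/(1-q_x)$.

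Both $\mathbb E(V^{-1}+xI)^{-1}$ and $\bar V_x$ have second derivative $O(\tau_0^3)$. Comparing difference quotients at zero yields
$$
\mathbb EV^2=\frac{\tau^2L^2}{1-q}+o(\tau_0^2).
$$

*Risk.* We have
$$
\widehat\vartheta-\vartheta=-VS^{-1}(\vartheta-\vartheta^{\rm c})+VZ^\top\boldsymbol\xi/s ,
$$
and the cross term has mean zero. Since $\tau LS^{-1}=I-L\succeq cI$, the first term gives the bias in (3). The second contributes
$$
\frac{\sigma^2}{s}\,\mathbb E\operatorname{tr}(V-S^{-1}V^2)
=\frac{\sigma^2\tau}{s}\cdot\frac{q\,(n-\operatorname{tr}L)}{1-q}+o(r_n)
=\frac{\sigma^2q}{1-q}+o(r_n).
$$
The argument is unchanged for sample sizes in $[n/2,n]$. ∎

## E Proof of Theorem 3.3

Let $\theta$ denote the coefficients of $f$ with $m\le N$, and let $\varrho=f-\psi_N^\top\theta$. Then $\|\varrho\|_P^2\le CK^{-2\beta}r_n$.

**The ridge parameter.** Clipping raises the trace by at most $2\delta dM$. By Lemma 3.1,
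$$
\tau_*\operatorname{tr}L\le\mathcal R-c\sqrt\epsilon\,r_n+C\epsilon r_n .
$$
Since $n_1\tau_*\ge(1-2\epsilon)(\sigma^2+\mathcal R)$, we get $s\ge c\sqrt\epsilon\,n\tau_0$ for small $\epsilon$. Lemma 3.2 thus applies conditionally on the pilot, and its root is $\tau_*$ by construction.

**The bias.** The choice of center gives
$$
(I-L)(\vartheta-\vartheta^{\rm c})=(I+\sqrt\epsilon L_*)(I-L_*)\vartheta+(L_1-L)(\vartheta-\vartheta^0).
$$
We have $|(I-L_*)\vartheta|^2\le\vartheta^\top H\vartheta\le b_*$ and $\|L_1-L\|\le\delta$. By Lemma B.3, the expected squared norm of the left side is at most $b_*+C\sqrt\epsilon\,r_n$.

**Combining bias and variance.** Put $q_*=\operatorname{tr}(L_*^2)/n$. By Lemma 3.1,
$$
n\tau_*(1-q_*)=\sigma^2+b_*+O(\epsilon r_n),
$$
so $1-q_*\ge c$. Also $q\le q_*+C\epsilon\,dM/n$, and $dM/n\le\min(1,r_n)$. If $\varrho$ is removed from the second-sample responses, (3) bounds the risk by
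$$
\frac{b_*+\sigma^2q_*}{1-q_*}+C\sqrt\epsilon\,r_n+o(r_n).
$$
Since $b_*=\mathcal R-(\sigma^2+\mathcal R)q_*+O(\epsilon r_n)$, the fraction equals $\mathcal R+O(\epsilon r_n)$.

**The tail.** We have
$$
\|VZ^\top/s\|^2\le\|V\|/s\le C/(\delta\sqrt\epsilon\,n).
$$
Restoring $\varrho$ therefore changes the prediction error by a function of mean squared norm at most $CK^{-2\beta}r_n/(\delta\sqrt\epsilon)$. For large $K$ this is at most $\epsilon r_n$.

By Minkowski's inequality, the total risk is at most $\mathcal R+C\sqrt\epsilon\,r_n+o(r_n)$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

## F Proof of Theorem 3.4

**The prior.** Take $\pi=\mathcal N(0,S)$, with $S=(1-\epsilon)\operatorname{clip}(S_*;t\tau_0,\tau_0/t)$. We have $\tau_0\operatorname{tr}A_j\le CK^{2\beta+1}$. So for sufficiently small $t=t(\epsilon,K)$,
$$
\operatorname{tr}(A_jS)\le(1-\epsilon/2)R^2 .
$$
By Markov's inequality, each constraint has probability at least $\epsilon/2$. Let $\pi'$ be $\pi$ conditioned on all $d$ constraints. Gaussian correlation gives $\operatorname{KL}(\pi'\|\pi)\le d\log(2/\epsilon)$.

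**Reduction to the Gaussian posterior.** By projection, we may restrict to estimators in the span of $\psi_N$. Let $\Pi$ and $\Pi'$ be the posteriors under $\pi$ and $\pi'$. The first is Gaussian, with covariance $V\preceq S$ given by (2) with $s=\sigma^2$.

Take expectations under the model with prior $\pi'$. Transportation and the chain rule for relative entropy give
$$
\mathbb EW_2^2(\Pi',\Pi)\le2\|S\|\,d\log(2/\epsilon)=o(r_n),
$$
because $d\tau_0=r_n/M$. For every vector $y$,
$$
\Big(\int|y-\vartheta|^2\,d\Pi'\Big)^{1/2}\ge(\operatorname{tr}V)^{1/2}-W_2(\Pi',\Pi).
$$
The law of $V$ does not depend on which prior is used. Minkowski's inequality and Lemma 3.2 therefore yield
$$
\mathfrak M(n,P)\ge\tau\operatorname{tr}L-o(r_n),\tag{8}
$$
where $\tau$ and $L$ are associated with $S$ and $s=\sigma^2$.

**Locating the root.** Put $L'=S(S+\tau_*I)^{-1}$. The trace norm of $L'-L_*$ is at most $\epsilon\operatorname{tr}L_*+Ctk$, which is $O(\epsilon dM)$ for $t\le\epsilon/K$. Lemma 3.1 gives
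$$
\tau_*\operatorname{tr}L'\ge\mathcal R-C\epsilon r_n,\qquad \tau_*\operatorname{tr}L'(I-L')\ge cr_n.\tag{9}
$$
Write $\tau=u\tau_*$. If $u<1$, then $L\succeq L'+(1-u)L'(I-L')$, so
$$
\sigma^2+\mathcal R=n\tau_*=\frac{\sigma^2}{u}+\tau_*\operatorname{tr}L
\ge\sigma^2+\mathcal R-C\epsilon r_n+c(1-u)r_n .
$$
Thus $1-u\le C\epsilon$. If $u\ge1$, then $\tau\operatorname{tr}L\ge\tau_*\operatorname{tr}L'$. In both cases (9) implies
$$
\tau\ge(1-C\epsilon)\tau_*,\qquad \tau\operatorname{tr}L\ge\mathcal R-C\epsilon r_n.\tag{10}
$$
Combine (8) and (10), and let $\epsilon\to0$. ∎

## G Proof of Corollary 3.5

For $j\ne l$, the entries of $\Gamma_{jl}$ are Fourier coefficients of $p_{jl}/(p_jp_l)-1$. Hence
$$
\sum_{j\ne l}\|\Gamma_{jl}\|_{\rm HS}^2\le\Lambda^2\mathcal X(P)=o(dM).
$$
By (6), deleting these blocks changes $\mathcal Q_{\Gamma_N}(\mu,\tau_*)$ by $o(r_n)$, uniformly in $\mu$. The diagonal blocks are $G_N(1/p_j)$, where $G_N(w)=(\int\phi_m\phi_{m'}w)_{m,m'\le N}$.

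First let $w$ be a trigonometric polynomial with values in $[\Lambda^{-1},\Lambda]$. In the exponential basis, $G_N(w)$ is a banded Toeplitz matrix up to bounded rank. Neighboring entries of $D_N=\operatorname{diag}((m/M)^{2\beta})$ differ by $o(1)$. As in Kac, Murdock and Szegő (1953), $M^{-1}$ times the trace of any monomial in these two matrices therefore converges. The limit is the integral over $[0,1]\times[0,K]$ of the same monomial in $w(x)$ and $y^{2\beta}$.

By polynomial approximation, for $\nu\ge\epsilon$ and $K^{2\beta}\ge\Lambda/\epsilon$,
$$
\frac1M\operatorname{tr}F\big(\nu^{-1}D_N^{-1/2}G_N(w)D_N^{-1/2}\big)
\to\int_0^1\!\!\int_0^K\Big(1-y^\beta\sqrt{\nu/w(x)}\Big)_+^2dy\,dx
=c_\beta\,\nu^{-1/(2\beta)}\int w^{1/(2\beta)},
$$
where $c_\beta=2\beta^2/((\beta+1)(2\beta+1))$. Monotonicity makes the convergence uniform in $\nu\ge\epsilon$.

Since $\|G_N(w)-G_N(w')\|_{\rm HS}^2\le2N\int(w-w')^2$, inequality (6) and Fejér approximation extend the convergence uniformly to our relatively compact family. Put $\mu_j=\nu_jM^{-2\beta}$, use (5), and let $\epsilon\to0$. This gives
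$$
\mathcal R=\sum_j\inf_{\mu_j>0}\Big\{R^2\mu_j+\tau_*c_\beta\,\mu_j^{-1/(2\beta)}\int p_j^{-1/(2\beta)}\Big\}+o(r_n)
=(1+o(1))\,\mathsf C\mathcal J\tau_*^a .
$$
The function $x\mapsto x/(\sigma^2+x)^a$ has slope at least $1-a$ on logarithmic scales. Hence $\mathcal R$ is asymptotic to the solution of (1). ∎

## H Proof of Theorem 4.1

Here $\tau_0=1/n$ and $k=o(n)$. Reserve five subsamples of size $\lceil\epsilon n\rceil$, and keep the other $n_1$ observations as the main sample.

**Estimated features.** On the first subsample, use the piecewise polynomial density estimators of Ferrere, Gamboa and Loubes (2026), with about $n^{1/(2\gamma+1)}$ cells, clipped to $[\Lambda^{-1},\Lambda]$. Before clipping, their bias is uniformly $O(n^{-\gamma/(2\gamma+1)})$. Bernstein's inequality for each coefficient gives, with overwhelming probability,
$$
\max_j\|\widehat p_j-p_j\|_\infty\le\eta_n:=Cn^{-\gamma/(2\gamma+1)}\log n .
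$$
Since $\gamma>\beta$, we have $d\eta_n^2=o(r_n)$.

Let $\varphi$ collect the functions $\phi_m/\widehat p_j$, $m\le N$, centered by their means over the second subsample. Then $\varphi=\psi_N+\zeta+e$. Here $\zeta$ is the $P$-centered version of $\phi_m(1/\widehat p_j-1/p_j)$, and $e$ is the constant vector of centering errors.

Condition 3 gives $\|\zeta^\top v\|_P^2\le C\eta_n^2|v|^2$ for all $v$. Vector concentration in each block, with $x=\log^2n$, gives $|e|^2\le Ck/(\epsilon n)$ with overwhelming probability. On these events, $G=\mathbb E_P\varphi\varphi^\top$ satisfies $\|G-\Gamma_N\|=o(1)$.

For the truncated coefficient vector $\theta$, we also have $\mathbb E(e^\top\theta)^2\le Cd/(\epsilon n)=o(r_n)$. So for large $K$, the residual $\varrho=f-\varphi^\top\theta$ satisfies $\mathbb E\|\varrho\|_P^2\le\epsilon^2r_n$.

We condition on the first two subsamples and work on the good events. The final coefficient vector is replaced by zero if its norm exceeds $n$. For large $n$ this cannot increase its error on the good events, and it makes their complement negligible.

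**Estimated Gram matrices.** For a random matrix $\widetilde A$ and a fixed matrix $A$, write $\widetilde A\approx A$ if
$$
\sup_{|v|=1}\mathbb E|(\widetilde A-A)v|^2\to0 .
$$
For uniformly bounded matrices, this relation is preserved by sums and products. By polynomial approximation, it is also preserved by continuous functions of symmetric matrices.

An empirical Gram matrix $\widehat G$ from one subsample satisfies $\mathbb E(\widehat G-G)^2\preceq Ck/(\epsilon n)\,I$. The resolvent identity gives $(I+\widehat G)^{-1}\approx(I+G)^{-1}$, and therefore
$$
\operatorname{clip}(\widehat G;\Lambda^{-2}/2,2\Lambda^2)\approx G .
$$
Let $G'$ and $\widetilde G$ be these clipped matrices for the third and fourth subsamples. Summing over a basis shows that $\mathbb E\|G'-G\|_{\rm HS}^2=o(k)$.

Let $\widehat\mu$ minimize $\mathcal Q_{G'}(\cdot,\sigma^2/n)$ over $\mathcal M_\epsilon$, and put $B=B_{\widehat\mu}$. Comparison with $\mu_j=M^{-2\beta}$ gives $\sum_j\widehat\mu_j\le Cr_n$. By (5), (6) and $\sigma^2/n\le\tau_*$,
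$$
\mathbb E\,\mathcal Q_G(\widehat\mu,\sigma^2/n)\le\mathcal R+C\epsilon r_n+o(r_n).\tag{11}
$$

**An estimator that uses $G$.** Compute the pilot $\theta^0$ from the fifth subsample. On the main sample, set
$$
g=\frac1{n_1}\sum_i\varphi(X_i)\big(Y_i-\varphi(X_i)^\top\theta^0\big),\qquad y=\theta^0+G^{-1}g .
$$
Then $y-\theta$ is the sum of a centered noise vector with covariance $\sigma^2G^{-1}/n_1$ and a remainder. The remainder has mean square at most
$$
C\|\varrho\|_P^2+C(k/n)\,\mathbb E|\theta^0-\theta|^2 .
$$

Let $\ell(h)=\min\{1,(1+\epsilon)(1-\sqrt h)_+\}$, and define
$$
\widehat\theta=G^{-1/2}\ell(H)G^{1/2}y,\qquad H=G^{-1/2}BG^{-1/2}.
$$
Since $0\le1-\ell(h)\le\sqrt h$, the risk without the remainder is at most
$$
\theta^\top B\theta+\frac{\sigma^2}{n_1}\operatorname{tr}\ell(H)^2\le(1+C\epsilon)\,\mathcal Q_G(\widehat\mu,\sigma^2/n).
$$
By (11) and Minkowski's inequality, $\varphi^\top\widehat\theta$ has risk at most $\mathcal R+C\epsilon r_n+o(r_n)$.

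**Replacing $G$ by $\widetilde G$.** Since $\ell=1$ near zero, there is a continuous $\omega$ on $[0,1]$ such that $I-\ell(H)=\omega(W)W$, where
$$
W=H(I+H)^{-1}=I-G^{1/2}(G+B)^{-1}G^{1/2}.
$$
Thus $\widehat\theta=y-Uv$, with
$$
U=G^{-1/2}\omega(W)G^{1/2},\qquad v=(G+B)^{-1}By .
$$
From $W^2\preceq H$ and $W\preceq I$ we get $|v|^2\le C(\theta^\top B\theta+|y-\theta|^2)$. Hence $\mathbb E(|v|^2+|g|^2)\le C_{\epsilon,K}\,r_n$.

Mark with tildes the quantities computed from $\widetilde G$. The resolvent identity gives $\widetilde U\approx U$, uniformly in $B$, and
$$
\widetilde y-y=(\widetilde G^{-1}-G^{-1})g,\qquad
\widetilde v-v=(\widetilde G+B)^{-1}\big[(G-\widetilde G)v+B(\widetilde y-y)\big].
$$
The matrices $\widetilde U$, $(\widetilde G+B)^{-1}$ and $(\widetilde G+B)^{-1}B$ are uniformly bounded. Also, $(g,v,B)$ is independent of the fourth subsample. Therefore $\mathbb E|\widetilde\theta-\widehat\theta|^2=o(r_n)$.

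The estimator $\varphi^\top\widetilde\theta$ does not use $P$. Let $\epsilon\to0$ and apply Theorem 3.4. ∎

## I Proof of Theorem 4.2

Now $n\tau_0\le Cr_n$. Let $\tau_*$ and $\mathcal R$ refer to the uniform design. By Corollary 3.5, $\mathfrak M(n,P)\sim\mathcal R$ uniformly over $\mathcal U$.

**The prior.** For $\Gamma=I$, the minimization in Definition 2.3 separates over $j$. Its filter is $l_m=(1-(m/m_*)^\beta)_+$, with $m_*\asymp M$. Setting $s_m=\tau_*l_m/(1-l_m)$, stationarity gives
$$
\sum_m m^{2\beta}s_m=R^2,\qquad d\tau_*\sum_ml_m=\mathcal R .
$$
Fix a constant $K\ge2$ with $N\ge m_*$. For small $t$, put $\epsilon=t^{1+1/\beta}$. Let $S$ be diagonal, with entries $(1-\epsilon)\operatorname{clip}(s_m;c\epsilon\tau_0,\tau_0/t)$ in every block. For small $c$, each Sobolev quadratic form has mean at most $(1-\epsilon/2)R^2$ under $\pi=\mathcal N(0,S)$.

The upper clipping lowers $O(t^{1/\beta}M)$ of the $l_m$, each by $O(t)$. The band $\mathcal I=\{m:1/10\le l_m\le1/5\}$ has size of order $M$. Hence (9) holds, and so does (10).

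Let $\tau,L,q$ be associated with $S$ and $s=\sigma^2$, and put $\mathcal B=\tau\operatorname{tr}L$. By (8), (10) and Theorem 3.3,
$$
\mathcal R-C\epsilon r_n\le\mathcal B\le Cr_n .
$$
For small $t$, (10) also shows that the entries of $L$ on $\mathcal I$ are at most $1/4$.

Obtain $\pi'$ by conditioning each independent block $\theta^{(j)}$ on three events:

- The Sobolev constraint holds.
- Both $|(I-L)\theta^{(j)}|^2$ and $|\theta_{\mathcal I}^{(j)}|^2$ are within a factor $1\pm M^{-1/4}$ of their means.
- $\|\sum_{m\in\mathcal I}\theta_m^{(j)}\phi_m\|_\infty\le\sqrt{M\tau_0}\,\log n$.

For one block, their intersection has probability tending to one. This follows from Chebyshev's inequality for the first two, and from a Gaussian union bound over a grid of size $O(M)$ for the third. Thus $\operatorname{KL}(\pi'\|\pi)\le d$ for large $n$.

**The designs.** Split the coordinates into two halves. For $i=1,2$, let $u_i$ be the restriction of $\theta$ to half $i$ and band $\mathcal I$, normalized to unit length. Let $\phi$ collect the features $\phi_m(x_j)$, $m\le N$. Define
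$$
h_i=\sin(u_i^\top\phi)-\int\sin(u_i^\top\phi),\qquad p_\theta=1+\lambda h_1h_2 .
$$
This density has uniform marginals and $|p_\theta-1|\le4\lambda$. So $P_\theta\in\mathcal U$ for small $\lambda$. Its truncated Gram matrix is $I+E$, where
$$
E=\lambda(w_1w_2^\top+w_2w_1^\top),\qquad w_i=\int h_i\,\phi .
$$

We claim that $w_i=e^{-1/2}u_i+o(1)$ in norm, uniformly on the support of $\pi'$. Write $u_i^\top\phi=\sum_j\zeta_j(x_j)$. The conditioning gives $\max_j\|\zeta_j\|_\infty\le C\log n/\sqrt d\to0$. Block $j$ of $w_i$ is
$$
\operatorname{Im}\Big[\int\phi^{(j)}e^{\mathrm i\zeta_j}\ \prod_{j'\ne j}\int e^{\mathrm i\zeta_{j'}}\Big].
$$
The product is $e^{-1/2}+o(1)$. By Bessel's inequality, the first integral differs from $\mathrm i\,u_i^{(j)}$ by at most $\|\zeta_j\|_\infty|u_i^{(j)}|$. Summing squares over $j$ proves the claim.

**Ridge regression loses at first order.** Let $\widehat f_S$ be the posterior mean under $\pi$ and the uniform design. Under $P_\theta$, it is the estimator (2) with center zero and whitened prior covariance $(I+E)^{1/2}S(I+E)^{1/2}$.

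Since $E$ has rank at most two, eigenvalue interlacing shows that $\tau$ and $q$ change only by factors $1+o(1)$. Lemma 3.2 gives
$$
\mathbb E_\theta\|\widehat f_S-f\|_{P_\theta}^2=\frac{b^\top(I+E)b+\sigma^2q}{1-q}+o(r_n),
\qquad b=(I+E+\tau S^{-1})^{-1}\tau S^{-1}\theta .
$$
Put $b_0=(I-L)\theta$. The conditioning gives $|b_0|^2=\tau\operatorname{tr}L(I-L)+o(r_n)\le Cr_n$. Since $n\tau=\sigma^2+\mathcal B$,
$$
\frac{|b_0|^2+\sigma^2q}{1-q}=\mathcal B+o(r_n).
$$
The resolvent identity gives $b=b_0-LEb_0+O(\lambda^2|b_0|)$. Thus
$$
b^\top(I+E)b=|b_0|^2+b_0^\top(I-2L)Eb_0+O(\lambda^2r_n).
$$
Because $L\le1/4$ on $\mathcal I$, both $u_i^\top b_0$ and $u_i^\top(I-2L)b_0$ are at least $c\sqrt{r_n}$. So the middle term is at least $c\lambda r_n$. For small $\lambda$ and every $\theta$ in the support of $\pi'$,
$$
\mathbb E_\theta\|\widehat f_S-f\|_{P_\theta}^2\ge\mathcal R+(c\lambda-C\epsilon-o(1))\,r_n.\tag{12}
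$$

**Other estimators gain only at second order.** Draw $\theta\sim\pi'$, and then draw the data under $(P_\theta,\theta)$. We have $\chi^2(P_\theta\,\|\,\text{uniform})\le\lambda^2$. This joint law therefore has relative entropy at most $d+n\lambda^2$ with respect to the model with prior $\pi$ and uniform design.

Put $e=f-\widehat f_S$ and $\bar e=\mathbb E[e\mid\text{data}]$. Write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. Transportation and the chain rule give
$$
\mathbb E\|\bar e\|_2^2\le2\|S\|(d+n\lambda^2)\le(C\lambda^2/t+o(1))\,r_n.\tag{13}
$$

Take any estimator $\widehat f$ of finite Bayes risk, and put $\Delta=\widehat f-\widehat f_S$. Since $\Delta$ depends only on the data,
$$
\mathbb E\langle e,\Delta\rangle_{P_\theta}\le\mathbb E\big[(\|\bar e\|_2+4\lambda\|e\|_2)\,\|\Delta\|_2\big].
$$
For $\lambda\le1/8$ we have $p_\theta\ge1/2$. Expanding $\|e-\Delta\|_{P_\theta}^2$ and minimizing over $\|\Delta\|_2$ gives
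$$
\mathbb E\|\widehat f-f\|_{P_\theta}^2\ge(1-128\lambda^2)\,\mathbb E\|e\|_{P_\theta}^2-4\,\mathbb E\|\bar e\|_2^2 .
$$
By (12) and (13), the right side is at least
$$
\mathcal R+\big(c\lambda-C\lambda^2/t-Ct^{1+1/\beta}-o(1)\big)\,r_n .
$$
Take $\lambda=ct/(2C)$, and then a sufficiently small fixed $t$. The bracket has a positive lower limit. Since $\mathcal R\asymp r_n$, the theorem follows. ∎
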